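\documentclass[10pt,journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{claim}{Claim}
\newcommand{\cC}{\mathcal C}
\newcommand{\cE}{\mathcal E}
\newcommand{\cH}{\mathcal H}
\newcommand{\cJ}{\mathcal J}
\newcommand{\cL}{\mathcal L}
\newcommand{\cP}{\mathcal P}
\newcommand{\cQ}{\mathcal Q}
\newcommand{\cU}{\mathcal U}
\newcommand{\cV}{\mathcal V}
\newcommand{\cW}{\mathcal W}
\newcommand{\cX}{\mathcal X}
\newcommand{\cZ}{\mathcal Z}
\newcommand{\od}{\overline d}
\newcommand{\step}[1]{\par\smallskip\noindent\underline{#1:}\ }
\allowdisplaybreaks

\begin{document}
\title{Heterogeneous Demand-Private Coded Caching: The Exact Trade-off for Two Users and Any Number of Files}
\author{Claude}
\date{Autonomous unpublished manuscript}
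\maketitle

\begin{abstract}
We study coded caching for two users, neither of whom may learn anything about the request of the other. In the limit of long files, with secret keys of negligible length, we determine the optimal memory--rate trade-off for any number of files, arbitrary file sizes and arbitrary cache sizes. It was previously known for two files, and for equal files with equal caches. The trade-off is given by four convex piecewise-linear inequalities in two auxiliary scalars. For achievability, we show that a linear scheme can be made private once certain ranks do not depend on the other user's request, and we construct schemes with this property. The converse holds for all schemes, linear or not. For three or more files of equal size, the region reduces to seven linear inequalities in the rate and the smaller and larger cache sizes. We also obtain the optimal two-user worst-case rate without privacy. Privacy increases this rate by a factor of at most two, and the factor two is attained.
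\end{abstract}

\section{Introduction}

Coded caching originates with Maddah-Ali and Niesen~\cite{MN}. A server holding $N$ files fills the caches of $K$ users before their requests are known, and later serves all the requests with one broadcast. The central question is how short this broadcast can be for given cache sizes. For equal files and equal caches, the answer is known within a factor close to two~\cite{YMA}, and exactly for two users~\cite{MN,Tian}.

A user who decodes such a broadcast usually finds out what the others have requested. \emph{Demand-private} coded caching~\cite{WC,KRD,GRK} rules this out. Its exact trade-off was found for $N=K=2$ by Kamath \emph{et al.}~\cite{KRD}, and for two users and any $N$ by Gurjarpadhye \emph{et al.}~\cite{GRK}. Later work settled two files and three users~\cite{LLK}, ranges of small~\cite{LLKL} and large~\cite{Xu} cache sizes, and two users who each request several files~\cite{Multi}. All these results assume equal files and equal caches.

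Much less is known when the sizes differ. Without privacy, Cao \emph{et al.}~\cite{Cao} solved the two-user problem with unequal caches and $N$ equal files, and Chang \emph{et al.}~\cite{CPW} solved $N=K=2$ with arbitrary sizes. With privacy, Eswar and Ravi~\cite{ER} recently characterized the case $N=K=2$ with arbitrary sizes by eight linear inequalities. Their theorem is the starting point of this paper. To our knowledge, the private two-user problem with $N\ge3$ was open both for unequal caches and for unequal files.

Our main result, Theorem~\ref{thm:main}, solves the demand-private problem for two users and every $N\ge2$, with arbitrary file and cache sizes. As usual, files are long and keys have negligible length. The regions of~\cite{ER} and~\cite[Theorem~6]{GRK} are special cases. The result does not follow by cutting the library into layers of equal files, which can be strictly suboptimal (Section~\ref{sec:disc}). Instead of designing a scheme for each corner point, we give one construction that covers the whole region. For the converse, we attach $N+1$ information quantities to an arbitrary scheme and show that they can be replaced by two numbers. The same proof gives the non-private two-user worst-case trade-off for arbitrary sizes (Theorem~\ref{thm:np}).

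We build on several earlier ideas. The converse uses the distributional identity of~\cite{KRD,GRK}, and its non-private ingredients are asymmetric versions of those in~\cite{Cao}. Caching differences of files goes back to~\cite{MN,Cao}, and the excess length of the largest file is handled as in~\cite{ER}. To hide demands we use encrypted decoding instructions~\cite{GRK}, random precoding of files~\cite{Multi}, and secret changes of basis together with rank-raising perturbations of the broadcast~\cite{Xu}.

Section~\ref{sec:model} sets up the problem and Section~\ref{sec:results} states the results. The main theorem is proved in Section~\ref{sec:proof} and discussed in Section~\ref{sec:disc}. The appendices contain the remaining proofs.

\section{System Model and Problem Formulation}
\label{sec:model}

Write $[n]=\{0,\ldots,n-1\}$ and $a^+=\max\{a,0\}$. Sizes are measured in units of $L$ bits, where $L\to\infty$. There are $N\ge2$ files. File $W_i$ is uniform on a finite set of log-cardinality $LF_i+o(L)$, and the files are labelled so that
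\begin{equation}
F_0\ge F_1\ge\cdots\ge F_{N-1}\ge0. \label{eq:order}
\end{equation}
User $k\in[K]$ shares a key $S_k$ of $o(L)$ bits with the server and has a demand $D_k$, uniform on $[N]$. The server may also hold private randomness $\Theta$. The files, keys, demands and $\Theta$ are mutually independent. We write $\overline W$, $\overline S$ and $\overline D$ for the tuples of files, keys and demands, and $\overline D_{-k}$ for the demands other than $D_k$.

In the placement phase, user $k$ receives
\[
Z_k=\bigl(C_k(S_k,\Theta,\overline W),\,S_k\bigr),
\]
where the output of $C_k$ has at most $LM_k+o(L)$ bits. In the delivery phase, if $\overline D=\od$, the server broadcasts $X_{\od}=E_{\od}(\overline W,\overline S,\Theta)$, a string of fixed length at most $LR+o(L)$. A scheme is \emph{demand-private} if, for every $k$,
\begin{align}
H(W_{D_k}\mid Z_k,D_k,X_{\overline D})&=0, \label{eq:dec}\\
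I(\overline D_{-k};Z_k,D_k,X_{\overline D})&=0. \label{eq:priv}
\end{align}
For given $\mathbf F=(F_i)$ and $\mathbf M=(M_k)$, the rate $R$ is \emph{achievable} if such schemes exist for all large $L$. It is \emph{achievable without privacy} if this holds with \eqref{eq:priv} omitted.

\begin{remark}
\label{rem:share}
Condition \eqref{eq:priv} says that the law of $(Z_k,X_{\od})$ depends on $\od$ only through $d_k$. This property survives when schemes are run on disjoint parts of the files with independent randomness. Hence the achievable tuples $(\mathbf F,\mathbf M,R)$ form a convex cone. We refer to this as memory sharing.
\end{remark}

\begin{remark}
The variable $\Theta$ is allowed in~\cite{GRK,Multi,Xu} but does not appear in~\cite{ER}. Our results hold under either convention. The converse allows $\Theta$, and Appendix~\ref{app:red} removes it from our schemes. The removal uses the freedom to take file alphabets whose sizes are not powers of two.
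\end{remark}

\section{Results}
\label{sec:results}

Subsection~\ref{sec:general} gives a condition under which a linear scheme can be made private, for any $K$. Subsection~\ref{sec:exact} gives the exact trade-off for $K=2$.

\subsection{General Construction via Balanced Linear Schemes}
\label{sec:general}

Let all sizes be integers. Let $\cV=\cW_0\oplus\cdots\oplus\cW_{N-1}$ be a vector space over a finite field, with $\dim\cW_i=F_i$. A vector of $\cV$ represents a linear combination of file symbols, and $\cW_i$ consists of the combinations that involve file $i$ only.

\begin{definition}[Balanced linear scheme]
A balanced linear scheme consists of subspaces $\cZ_k\subseteq\cV$ of dimension $M_k$, $k\in[K]$, and $\cX_{\od}\subseteq\cV$ of dimension $R$, $\od\in[N]^K$, such that for some integers $x_0,\ldots,x_{N-1}$ and all $k$ and $\od$,
\begin{equation}
\cX_{\od}\cap\cZ_k=0,\qquad
\cW_{d_k}\subseteq\cX_{\od}+\cZ_k,\qquad
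\dim(\cX_{\od}\cap\cW_{d_k})=x_{d_k}. \label{eq:bal}
\end{equation}
\end{definition}

\begin{theorem}
\label{thm:red}
If a balanced linear scheme with parameters $(\mathbf F,\mathbf M,R)$ exists, then $R$ is achievable, even without $\Theta$.
\end{theorem}
\begin{IEEEproof}
This is proved in Appendix~\ref{app:red}.
\end{IEEEproof}

\subsection{Exact Characterization for $K=2$ and Arbitrary $N$}
\label{sec:exact}

For real numbers $s$ and $x$, put
\begin{equation}
t_0=F_0-R+s,\qquad p_i=(F_i-R+x)^+,\qquad c_i=(F_i-s)^+\qquad(i\in[N]). \label{eq:tpc}
\end{equation}

\begin{theorem}
\label{thm:main}
Let $K=2$, $N\ge2$ and $M_0,M_1\ge0$, and let the file sizes satisfy \eqref{eq:order}. Every $R\ge F_0+F_1$ is achievable. A rate $0\le R\le F_0+F_1$ is achievable if and only if there are $s$ and $x$ with
\begin{equation}
(R-F_0)^+\le s\le x\le R-s \label{eq:dom}
\end{equation}
such that
\begin{align}
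\min\{M_0,M_1\}&\ge f_1\triangleq t_0+\sum_{i=1}^{N-1}p_i, \tag{H1}\\
\min\{M_0,M_1\}&\ge f_2\triangleq F_0-x, \tag{H2}\\
M_0+M_1&\ge f_3\triangleq 2t_0+\sum_{i=1}^{N-1}\max\{c_i,2p_i\}, \tag{H3}\\
M_0+M_1&\ge f_4\triangleq 2F_0-R-x+\sum_{i=1}^{N-1}c_i. \tag{H4}
\end{align}
\end{theorem}
\begin{IEEEproof}
This is proved in Section~\ref{sec:proof}.
\end{IEEEproof}

We call $(s,x)$ \emph{feasible} if it satisfies \eqref{eq:dom} and (H1)--(H4). The functions $f_1,\ldots,f_4$ are convex and piecewise linear, so the optimal rate is the value of a linear program of size $O(N)$. In our scheme, $s$ is the amount of each file that is left out of both caches, and $x$ is the amount of the largest file that is sent in the clear when it is requested.

In two cases we eliminate $s$ and $x$. Write $m=\min\{M_0,M_1\}$ and $M=\max\{M_0,M_1\}$.

\begin{corollary}
\label{cor:explicit}
Let $K=2$. If $N=2$, then $R$ is achievable if and only if
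\begin{equation}
\begin{aligned}
2m+R&\ge F_0+F_1, &\qquad 2m+M+3R&\ge3F_0+2F_1,\\
2m+2R&\ge2F_0+F_1, & m+2R&\ge F_0+F_1.
\end{aligned} \label{eq:ER}
\end{equation}
If $N\ge3$ and all files have size $1$, then $R$ is achievable if and only if
\begin{align}
m+NR&\ge N, \tag{E1}\\
(2N-3)m+NM+N(N-1)R&\ge2N(N-1), \tag{E2}\\
2m+M+(N+1)R&\ge2N+1, \tag{E3}\\
Nm+NR&\ge2N-1, \tag{E4}\\
Nm+(N-1)R&\ge2(N-1), \tag{E5}\\
(N^2-3N+1)m+M+(N-1)(N-2)R&\ge2(N-1)(N-2), \tag{E6}\\
N(N-1)m+M+(N^2-N+1)R&\ge2N^2-2N+1. \tag{E7}
\end{align}
\end{corollary}
\begin{IEEEproof}
The elimination is carried out in Appendix~\ref{app:cor}.
\end{IEEEproof}

The region \eqref{eq:ER} is that of~\cite[Theorem~2]{ER}. For $m=M$, (E1)--(E3) are the inequalities of~\cite[Theorem~6]{GRK}. The bounds (E1) and (E2) describe the non-private region of~\cite[Theorem~1]{Cao}, which our last theorem extends to unequal files.

\begin{theorem}
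\label{thm:np}
In the setting of Theorem~\ref{thm:main}, a rate $0\le R\le F_0+F_1$ is achievable without privacy if and only if (H1) and (H3) hold with $x=s$ for some $s\in[(R-F_0)^+,R/2]$. The optimal private rate is at most twice the optimal non-private rate. For every $N\ge2$, there are sizes for which the ratio equals two.
\end{theorem}
\begin{IEEEproof}
This is proved in Appendix~\ref{app:np}.
\end{IEEEproof}

\section{Proof of Theorem~\ref{thm:main}}
\label{sec:proof}

We prove achievability in Subsection~\ref{sec:ach} and the converse in Subsection~\ref{sec:conv}. At $R=F_0+F_1$, the pair $(s,x)=(F_1,F_0)$ is feasible for all cache sizes. The first assertion therefore follows from the second, and we assume $R\le F_0+F_1$.

\subsection{Achievability}
\label{sec:ach}

\subsubsection{Reduction via memory sharing}
We first restrict the parameters that have to be considered.

\begin{lemma}
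\label{lem:normal}
It suffices to prove achievability when $\mathbf F,\mathbf M,R,s,x$ are integers that satisfy \eqref{eq:order}, \eqref{eq:dom} and
\begin{gather}
F_0=F_1, \tag{N1}\\
x=s\quad\text{or}\quad 2p_i\le c_i\text{ for all }i\in[N], \tag{N2}\\
f_2\le f_1\le\min\{M_0,M_1\},\qquad M_0+M_1=\max\{f_3,f_4\}. \tag{N3}
\end{gather}
\end{lemma}
\begin{IEEEproof}
This is proved in Appendix~\ref{app:normal}.
\end{IEEEproof}

Fix such parameters. By Theorem~\ref{thm:red}, it is enough to construct a balanced linear scheme. Put
\[
\rho=R-2s,\qquad \delta=x-s,\qquad n=\sum_{i\in[N]}c_i,
\]
so that $0\le\delta\le\rho\le c_0$ and $p_i=(c_i-\rho+\delta)^+\le c_i$. For $i\in[N]$, define
\begin{align*}
u_i&=F_i-c_i=\min\{F_i,s\}, & b_i&=\min\{c_i,\rho\}, & t_i&=c_i-b_i,\\
h_i&=p_i-t_i=(b_i-\rho+\delta)^+, & x_i&=u_i+h_i, & \omega_i&=(2p_i-c_i)^+.
\end{align*}
This $t_0$ agrees with \eqref{eq:tpc}. We have $t_i\le t_0$, $h_i\le b_i\le b_0=\rho$ and $h_i\le h_0=\delta$. Also,
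\begin{equation}
b_i-h_i\le\rho-\delta,\quad\text{with equality if }h_i>0. \label{eq:bh}
\end{equation}
If $\delta>0$, then (N2) gives $2(t_0+\delta)\le t_0+\rho$. Hence $2\delta\le\rho$ in all cases. Substitution gives
\begin{equation}
f_2=t_0+\rho-\delta,\qquad f_3=n-\rho+t_0+\sum_{i\ge1}\omega_i,\qquad f_4=n+t_0-x. \label{eq:fs}
\end{equation}

We work over the algebraic closure of $\mathbb F_2$. The finished scheme has finitely many coefficients, so it is defined over a finite subfield. Suppose that vectors are to be picked from prescribed subspaces. A given subfamily has its largest possible rank modulo a given subspace whenever the choice avoids the zeros of a certain nonzero polynomial. Since the field is infinite, \emph{finitely many such rank requirements can be met together as soon as each can be met separately}. We call a choice that meets all the requirements under consideration \emph{generic}.

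\subsubsection{Caching}
Split $\cW_i=\cE_i\oplus\cU_i$ with $\dim\cE_i=c_i$ and $\dim\cU_i=u_i$. Both caches will lie in the $n$-dimensional space $\cE=\bigoplus_i\cE_i$. Fix a basis $e^0_{i,1},\ldots,e^0_{i,c_i}$ of $\cE_i$, and let $e^1_{i,l}=e^0_{i,c_i+1-l}$ be the same basis in reverse order. The \emph{core} $\cC_k$ of user $k$ is spanned by
\[
e^k_{i,l}\quad(i\in[N],\ h_i<l\le p_i)
\qquad\text{and}\qquad
e^k_{i,l}-e^k_{0,l}\quad(i\ge1,\ 1\le l\le h_i).
\]
It has dimension $f_1$, and $\cC_k\cap\cE_i$ is spanned by the $t_i$ vectors of the first kind that lie in $\cE_i$. In $\cE/\cC_k$, the image of $\cE_i$ has dimension $b_i$. For $i\ne j$, the images of $\cE_i$ and $\cE_j$ meet in dimension $\min\{h_i,h_j\}$. For $i\neq j$, we also define
\[
\cH_{ij}=\operatorname{span}\bigl\{e^1_{i,l},\,e^0_{j,l}:1\le l\le\min\{h_i,h_j\}\bigr\}.
\]

The cache $\cZ_k$ is spanned by $\cC_k$ and $M_k-f_1$ generic vectors of $\cE$. Thus, for every $\cL$ among the spaces $0$, $\cE_i$, $\cE_i+\cE_j$ and $\cH_{ij}$,
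\begin{align}
\dim(\cZ_k+\cL)&=\min\{n,\ \dim(\cC_k+\cL)+M_k-f_1\}, \label{eq:gen1}\\
\dim(\cZ_0+\cZ_1+\cL)&=\min\{n,\ \dim(\cC_0+\cC_1+\cL)+M_0+M_1-2f_1\}. \label{eq:gen2}
\end{align}

\begin{claim}
\label{cl:dims}
For $k\in\{0,1\}$ and $i\ne j$, we have $\dim\cZ_k=M_k$ and
\begin{align}
M_k+\rho&\le n, \label{eq:room}\\
M_k-t_i&\ge b_i-h_i, \label{eq:key1}\\
M_0+M_1&\ge n+t_i-x, \label{eq:key2}\\
\dim(\cZ_k+\cE_i)&=M_k+b_i, \label{eq:d1}\\
\dim(\cZ_k+\cE_i+\cE_j)&\ge M_k+\min\{\rho,b_i+b_j\}, \label{eq:d2}\\
\dim(\cZ_0+\cZ_1+\cE_i)&\ge n-\rho+b_i. \label{eq:d3}
\end{align}
\end{claim}
\begin{IEEEproof}
By (N3), $M_k\le\max\{f_3,f_4\}-f_1$. We have
\[
f_3-f_1=t_0+\sum_{i\ge1}\max\{c_i-p_i,p_i\}\le t_0+\sum_{i\ge1}c_i=n-\rho
\]
and $f_4-f_1\le f_4-f_2=n-\rho-s$. This proves \eqref{eq:room}. Inequalities \eqref{eq:key1} and \eqref{eq:key2} follow from $M_k\ge f_2$ and $M_0+M_1\ge f_4$, by \eqref{eq:bh}, \eqref{eq:fs} and $t_i\le t_0$. Equations \eqref{eq:gen1} and \eqref{eq:room} give $\dim\cZ_k=M_k$ and \eqref{eq:d1}.

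The left side of \eqref{eq:d2} equals $\min\{n,M_k+b_i+b_j-\min\{h_i,h_j\}\}$. If $\min\{h_i,h_j\}=0$, then \eqref{eq:d2} follows from \eqref{eq:room}. Otherwise \eqref{eq:bh} gives $b_i+b_j-\min\{h_i,h_j\}\ge2(\rho-\delta)\ge\rho$, and \eqref{eq:d2} follows again.

For \eqref{eq:d3}, we first check that
\[
\dim(\cC_0+\cC_1+\cE_i)=2f_1+c_i-2t_i-\sum_{l\ne i}\omega_l.
\]
If $\delta=0$, the cores are uncoded and together cover $2t_l-\omega_l$ basis vectors of each $\cE_l$, which gives the formula. If $\delta>0$, then by (N2) all $\omega_l$ vanish and the two cores involve disjoint sets of basis vectors. Their sum is then direct and meets $\cE_i$ in dimension $2t_i$, which also gives the formula. By \eqref{eq:gen2}, \eqref{eq:fs} and $M_0+M_1\ge f_3$, the left side of \eqref{eq:d3} is at least
\[
\min\{n,\ n-\rho+b_i+(t_0-\omega_0)-(t_i-\omega_i)\}.
\]
Finally, $t_i-\omega_i$ equals $\min\{t_i,b_i\}$ if $\delta=0$ and $t_i$ if $\delta>0$. In both cases it is largest at $i=0$.
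\end{IEEEproof}

Now fix a demand vector $\od=(i,j)$. We will find a space $\cX$ of dimension at most $R$ that satisfies \eqref{eq:bal}, and then pad it. Put
\[
\cP'=\cZ_0+\cE_i,\qquad \cQ'=\cZ_1+\cE_j,\qquad
\cP=\cZ_0+\cW_i=\cP'\oplus\cU_i,\qquad \cQ=\cZ_1+\cW_j=\cQ'\oplus\cU_j.
\]
By \eqref{eq:d1} and \eqref{eq:key1},
\begin{equation}
\dim(\cP/\cZ_0)=b_i+u_i,\qquad \dim(\cP/\cW_i)=M_0-t_i\ge b_i-h_i, \label{eq:P}
\end{equation}
and the corresponding statements hold for $\cQ$.

\subsubsection{Delivery for equal demands}
Let $i=j$, $g=b_i-h_i$ and $\kappa=\dim((\cP\cap\cQ)/\cW_i)$. Since $\cP',\cQ'\subseteq\cE$, \eqref{eq:d1} and \eqref{eq:key2} give
\[
\kappa\ge M_0+M_1+2b_i-n-c_i\ge b_i-x.
\]
Let $\gamma=\min\{\kappa,g\}$. Let $\cX$ be spanned by four groups of generic vectors: $x_i$ from $\cW_i$, $\gamma$ from $\cP\cap\cQ$, $g-\gamma$ from $\cP$, and $g-\gamma$ from $\cQ$. If $\gamma=g$, their number is $u_i+b_i\le R$. Otherwise, by \eqref{eq:bh}, it is
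\[
x_i+2g-\kappa\le u_i+x+(b_i-h_i)\le s+x+\rho-\delta=R.
\]

By \eqref{eq:P}, the space $\cP\cap\cQ$ has codimension at least $g-\gamma$ in each of $\cP$ and $\cQ$. One admissible choice takes the first three groups inside $\cW_i$, as a basis of $\cP$ modulo $\cZ_0$, and takes the fourth group independent modulo $\cP$. Hence the generic vectors are independent modulo $\cZ_0$. As $b_i+u_i$ of them lie in $\cP$, we get $\cP\subseteq\cX+\cZ_0$. The same argument applies to user~1.

The last three groups can also be chosen independent modulo $\cW_i$: take the second independent modulo $\cW_i$, the third modulo $\cQ$, and the fourth modulo $\cP$. So generically $\dim(\cX\cap\cW_i)=x_i$, and \eqref{eq:bal} holds.

\subsubsection{Delivery for distinct demands}
Let $i\ne j$, $\mu=(b_i+b_j-\rho)^+$ and $\eta=\min\{h_i,h_j\}$. We have $\mu\le\min\{b_i,b_j\}$. We also have $2\eta\le\mu$, because if $\eta>0$, then \eqref{eq:bh} gives $\mu=\rho-2\delta+h_i+h_j$. We first build a decodable transmission $\cX^0$ and then modify it.

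\step{Multicast part}
Since $e^1_{i,l}\equiv e^1_{j,l}$ modulo $\cC_1$ and $e^0_{j,l}\equiv e^0_{i,l}$ modulo $\cC_0$ for $l\le\eta$, we have $\cH_{ij}\subseteq\cP'\cap\cQ'$. Modulo $\cC_0$, the $2\eta$ generators of $\cH_{ij}$ equal $e^1_{i,l}$ and $e^0_{i,l}$, $l\le\eta$. If $\eta>0$, then $\delta>0$ and so $2p_i\le c_i$. These are therefore distinct basis vectors of $\cE_i$, none of which is among those spanning $\cC_0\cap\cE_i$. Thus the generators are independent modulo $\cC_0$, and symmetrically modulo $\cC_1$. By \eqref{eq:gen1}, \eqref{eq:room} and $2\eta\le\rho$, they are independent modulo each $\cZ_k$.

The modular law gives $(\cP'\cap\cQ')+\cZ_0=\cP'\cap(\cZ_0+\cZ_1+\cE_j)$. By \eqref{eq:d1} and \eqref{eq:d3}, this space has dimension at least $M_0+b_i+b_j-\rho$. So $\cP'\cap\cQ'$ has rank at least $\mu$ modulo $\cZ_0$, and symmetrically modulo $\cZ_1$. Adding $\mu-2\eta$ generic vectors of $\cP'\cap\cQ'$ to $\cH_{ij}$ gives a space $\cJ$ with
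\[
\cH_{ij}\subseteq\cJ\subseteq\cP'\cap\cQ',\qquad \dim\cJ=\mu,\qquad \cJ\cap\cZ_0=\cJ\cap\cZ_1=0.
\]

\step{Decodability}
The space $\cE_i$ has rank $b_i-\mu$ modulo $\cZ_0+\cJ$. By \eqref{eq:d1} and \eqref{eq:d2}, its rank modulo $\cQ'$ is at least $\min\{\rho-b_j,b_i\}=b_i-\mu$. A generic subspace $\cJ_i\subseteq\cE_i$ of dimension $b_i-\mu$ therefore satisfies
\[
\cP=\cZ_0\oplus\cJ\oplus\cJ_i\oplus\cU_i,\qquad (\cJ_i\oplus\cU_i)\cap\cQ=0.
\]
Choose $\cJ_j\subseteq\cE_j$ symmetrically, and put
\[
\cX^0=\cJ\oplus\cJ_i\oplus\cU_i\oplus\cJ_j\oplus\cU_j.
\]
Then $\cX^0$ satisfies the first two conditions of \eqref{eq:bal} for both users, and
\[
\dim\cX^0=b_i+b_j-\mu+u_i+u_j\le\rho+2s=R.
\]
Moreover, $\cX^0\cap\cP=\cJ\oplus\cJ_i\oplus\cU_i$ and $\cX^0\cap\cP\cap\cQ=\cJ$. By \eqref{eq:bh}, $\rho-b_j\ge\delta-h_j\ge h_i-\eta$, and also $b_i\ge h_i$. Hence $b_i-\mu\ge h_i-\eta$. Counting $\cJ_i$, $\cU_i$ and the $\eta$ vectors $e^1_{i,l}\in\cJ$, we obtain
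\begin{equation}
\dim(\cX^0\cap\cW_i)\ge x_i,\qquad\text{and symmetrically}\qquad \dim(\cX^0\cap\cW_j)\ge x_j. \label{eq:plain}
\end{equation}

\step{Masking}
It remains to turn \eqref{eq:plain} into equalities. Let $\nu$ be the rank of $\cP\cap\cQ$ modulo $\cW_i$. We claim that
\begin{equation}
\nu\ge\mu-x_i. \label{eq:nu}
\end{equation}
We may assume $\mu>0$, so that $b_i+b_j>\rho$ and $u_i=s$. The modular law gives $(\cP'\cap\cQ')+\cE_i=\cP'\cap(\cQ'+\cE_i)$. Using \eqref{eq:d1}, \eqref{eq:d2}, \eqref{eq:key2} and \eqref{eq:bh}, we get
\[
\nu\ge(M_0+b_i)+(M_1+\rho)-n-c_i\ge\rho-x\ge b_i-h_i-s\ge\mu-x_i.
\]

Any two chains of subspaces of a finite-dimensional space have a common adapted basis. So we may choose a basis of $\cX^0$ such that each of
\[
\cX^0\cap\cW_i\subseteq\cX^0\cap\cP,\qquad \cX^0\cap\cW_j\subseteq\cX^0\cap\cQ
\]
is spanned by basis vectors. Every basis vector lies in $\cP$ or in $\cQ$. Exactly $b_i+u_i$ of them lie in $\cP$, and exactly $\mu$ lie in both. Using \eqref{eq:plain}, give the mark $i$ to $x_i$ basis vectors in $\cW_i$, taking those in $\cQ$ first. Give the mark $j$ to $x_j$ basis vectors in $\cW_j$, taking those in $\cP$ first.

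For a basis vector $v$, let $\cL_v$ be the intersection of those among $\cP$ and $\cQ$ that contain $v$, further intersected with $\cW_i$ or $\cW_j$ if $v$ has the corresponding mark. Replace each $v$ by a generic $v'\in\cL_v$, and let $\cX$ be the span of the new vectors. The choice $v'=v$ shows that the new vectors are independent modulo each $\cZ_k$. Since $b_i+u_i$ of them are drawn from $\cP$, we have $\cP\subseteq\cX+\cZ_0$, and likewise $\cQ\subseteq\cX+\cZ_1$.

To prove $\dim(\cX\cap\cW_i)=x_i$, it suffices to exhibit one choice for which the vectors without the mark $i$ are independent modulo $\cW_i$. Let $\alpha$ be the number of basis vectors in $\cQ$ with the mark $i$. Then $\mu-\alpha\le\nu$. Indeed, if every basis vector in $\cW_i\cap\cQ$ is marked, then the other $\mu-\alpha$ basis vectors in $\cP\cap\cQ$ lie outside $\cW_i$. They are independent modulo $\cW_i$ because the basis is adapted. If instead some basis vector in $\cW_i\cap\cQ$ is unmarked, then $\alpha=x_i$ and \eqref{eq:nu} applies.

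Now treat the vectors without the mark $i$ in the following order.
\begin{enumerate}
\item Keep those in $\cP$ that have the mark $j$. They are independent modulo $\cW_i$ because they lie in $\cW_j$.
\item The remaining ones in $\cP\cap\cQ$ have $\cL_v=\cP\cap\cQ$. As $\mu-\alpha\le\nu$, they can be chosen so that the $\mu-\alpha$ vectors treated so far are independent modulo $\cW_i$.
\item The remaining ones in $\cP$ have $\cL_v=\cP$ and bring the total to $b_i-h_i$. By \eqref{eq:P}, they can be chosen to preserve independence.
\item Keep those outside $\cP$. They are independent modulo $\cP$ because the basis is adapted.
\end{enumerate}
This is the required choice. The symmetric argument gives $\dim(\cX\cap\cW_j)=x_j$, so \eqref{eq:bal} holds.

\subsubsection{Padding}
By (N1) and \eqref{eq:dom}, $u_0=u_1=s$. Hence \eqref{eq:room} gives $M_k+R\le n+2s\le\dim\cV$. As long as $\dim\cX<R$, both $\cX+\cZ_0$ and $\cX+\cZ_1$ are proper subspaces of $\cV$, and we add to $\cX$ a vector outside both. This preserves \eqref{eq:bal}, because $\cX+\cW_{d_k}\subseteq\cX+\cZ_k$. We arrive at a balanced linear scheme, and achievability is proved.

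\subsection{Proof of Converse}
\label{sec:conv}

We first note that the last inequality in \eqref{eq:dom} need not be verified.

\begin{lemma}
\label{lem:relax}
Let $R\le F_0+F_1$ and $(R-F_0)^+\le s\le x$. Suppose that (H1)--(H4) hold at $(s,x)$, or that $s\ge R/2$ and (H1) holds. Then a feasible pair exists.
\end{lemma}
\begin{IEEEproof}
On the line $x=R-s$ we have $f_2=t_0\le f_1$ and $f_4=2t_0-s+\sum_{i\ge1}c_i\le f_3$. Also, $f_1$ and $f_3$ are nondecreasing in $x$. So if $s<R/2$, the pair $(s,\min\{x,R-s\})$ is feasible. If $s\ge R/2$, take the pair $(R/2,R/2)$. It satisfies \eqref{eq:dom} because $R\le2F_0$, and it satisfies (H1) because $f_1$ is nondecreasing in both variables. It lies on the line $x=R-s$ and has $f_3=2f_1$, so it is feasible.
\end{IEEEproof}

Consider a sequence of demand-private schemes that achieves $R$. We regard all the $X_{\od}$ as functions of the same $(\overline W,\overline S,\Theta)$. Divide all joint entropies of files, caches and transmissions by $L$, and pass to a subsequence along which they converge. Below, $H$ and $I$ denote these limits. They obey the Shannon inequalities, and $H(W_i)=F_i$, $H(Z_k)\le M_k$ and $H(X_{\od})\le R$.

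Privacy enters only through the next lemma, which is a consequence of the identity in~\cite[Lemma~4]{GRK}.

\begin{lemma}
\label{lem:law}
The pair $(X_{\od},W_0)$ has the same law for all $\od$ that have an entry equal to $0$.
\end{lemma}
\begin{IEEEproof}
Let $d_k=0$. By \eqref{eq:priv}, $(Z_k,X_{\od})$ has the same law as $(Z_k,X_{(0,0)})$. By \eqref{eq:dec}, one and the same function recovers $W_0$ from either pair.
\end{IEEEproof}

\subsubsection{Entropy inequalities}
Let $\Lambda=\{1,\ldots,N-1\}$, and define
\begin{align*}
\xi&=I(X_{(0,0)};W_0), & s_i&=R-F_i+\min_{k}I(Z_k;W_i),\\
\pi_j(u)&=(F_j-R+\max\{u,\xi\})^+, & c_j(u)&=(F_j-u)^+.
\end{align*}

Let $k$ attain the minimum in $s_i$. Let user $k$ request file $i$ in $\od$, and let the other user request file $j$. By \eqref{eq:dec},
\[
H(W_j\mid Z_0,Z_1,W_i)\le H(X_{\od}\mid Z_k,W_i)=H(X_{\od}\mid Z_k)-H(W_i\mid Z_k)\le s_i.
\]
In particular $s_i\ge0$. Since also $s_i\ge R-F_i$, we have $s_i\ge(R-F_0)^+$ for all $i$. As the files are independent, for $T\subseteq\Lambda$ and $j\in\Lambda\setminus T$ we get
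\begin{equation}
I(Z_0,Z_1;W_j\mid W_0,W_T)\ge c_j(s_i)\qquad\text{for every }i\in T\cup\{0\}. \label{eq:joint}
\end{equation}

Next, let either user $k$ request $j\in\Lambda$, and let the other user request file $0$. By \eqref{eq:dec} and Lemma~\ref{lem:law},
\begin{equation}
H(W_j\mid Z_k,W_0)\le H(X_{\od}\mid W_0)\le R-\xi. \label{eq:usepriv}
\end{equation}
Also $H(W_j\mid Z_k)\le R-s_j$, by the definition of $s_j$. Therefore $I(Z_k;W_j\mid W_0,W_T)\ge\pi_j(s_j)$ for $j\in\Lambda\setminus T$. The chain rule now gives, for every $T\subseteq\Lambda$ and both $k$,
\begin{equation}
M_k\ge F_0-R+s_0+\sum_{j\in T}\pi_j(s_j)+H(Z_k\mid W_0,W_T). \label{eq:single}
\end{equation}

Finally, let $X=X_{(0,0)}$. By \eqref{eq:dec},
\begin{equation}
M_k\ge H(Z_k\mid X)=F_0-\xi+H(Z_k\mid X,W_0). \label{eq:clear}
\end{equation}
We have $H(Z_0,Z_1\mid W_0)\le H(X\mid W_0)+\sum_kH(Z_k\mid X,W_0)$ and $H(X\mid W_0)\le R-\xi$. Summing \eqref{eq:clear} over $k$ thus yields
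\begin{equation}
M_0+M_1\ge2F_0-R-\xi+H(Z_0,Z_1\mid W_0). \label{eq:same}
\end{equation}

\subsubsection{Choice of $s$ and $x$}
The files cannot be symmetrized, so the numbers $s_i$ may differ, and we must replace them by a single value. Let $\sigma=\min_is_i$, attained at $i=a$. Let $s$ be the smallest $u\in[\sigma,s_0]$ such that
\begin{equation}
f_4(u,\max\{u,\xi\})\le M_0+M_1\qquad\text{or}\qquad u\ge R/2, \label{eq:choice}
\end{equation}
where $f_4$ is viewed as a function of $(s,x)$. The set of such $u$ is closed. It contains $s_0$ by \eqref{eq:same}, because \eqref{eq:joint} and the chain rule give $H(Z_0,Z_1\mid W_0)\ge\sum_{j\in\Lambda}c_j(s_0)$. Put $x=\max\{s,\xi\}$. Then $(R-F_0)^+\le s\le x$, and in \eqref{eq:tpc} we have $p_j=\pi_j(s)$ and $c_j=c_j(s)$.

\begin{claim}
\label{cl:level}
For every $T\subseteq\Lambda$,
\begin{equation}
s+\sum_{j\in T}\pi_j(s)\le s_0+\sum_{j\in T}\pi_j(s_j). \label{eq:level}
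\end{equation}
\end{claim}
\begin{IEEEproof}
Each $\pi_j$ is nondecreasing, so it suffices to show that $\sum_{j\in\Lambda}[\pi_j(s)-\pi_j(\sigma)]\le s_0-s$. This is clear if $s=\sigma$.

Let $s>\sigma$, so that $a\ne0$. By continuity and the minimality of $s$, we have $s\le R/2$ and $f_4(s,x)\ge M_0+M_1$. Apply the chain rule with $W_a$ first. By \eqref{eq:joint},
\[
H(Z_0,Z_1\mid W_0)\ge c_a(s_0)+\sum_{j\in\Lambda\setminus\{a\}}c_j(\sigma).
\]
Inserting this in \eqref{eq:same} and comparing with $f_4(s,x)$ gives
\begin{equation}
x-\xi+\sum_{j\in\Lambda\setminus\{a\}}[c_j(\sigma)-c_j(s)]\le c_a(s)-c_a(s_0)\le s_0-s. \label{eq:budget}
\end{equation}
Now $\pi_a(s)-\pi_a(\sigma)\le x-\max\{\sigma,\xi\}\le x-\xi$. Furthermore, $\pi_j+c_j$ is nonincreasing on $[0,R/2]$: wherever $\pi_j$ has slope $1$, we have $F_j>R-u\ge u$, so $c_j$ has slope $-1$. Hence $\pi_j(s)-\pi_j(\sigma)\le c_j(\sigma)-c_j(s)$. Summing these bounds and using \eqref{eq:budget} proves the claim.
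\end{IEEEproof}

\subsubsection{Proof of (H1) and (H2)}
Inequalities \eqref{eq:single} and \eqref{eq:level} with $T=\Lambda$ give (H1). Inequality \eqref{eq:clear} and $x\ge\xi$ give (H2).

\subsubsection{Proof of (H3)}
Let $T=\{j\in\Lambda:2\pi_j(s)>c_j(s)\}$ and $T'=\Lambda\setminus T$, so that
\[
f_3=2(F_0-R+s)+2\sum_{j\in T}\pi_j(s)+\sum_{j\in T'}c_j(s).
\]
Summing \eqref{eq:single} over $k$ gives
\begin{equation}
M_0+M_1\ge2(F_0-R+s_0)+2\sum_{j\in T}\pi_j(s_j)+H(Z_0,Z_1\mid W_0,W_T). \label{eq:sum}
\end{equation}
Suppose that $s_i\le s$ for some $i\in T\cup\{0\}$. By \eqref{eq:joint}, the last term of \eqref{eq:sum} is at least $\sum_{j\in T'}c_j(s)$, and (H3) follows from \eqref{eq:level}.

Otherwise $s_i>s$ for all $i\in T\cup\{0\}$. Then $\pi_j(s_j)\ge\pi_j(s)$ for $j\in T$, and $a\in T'$. By the chain rule with $W_a$ first, the last term of \eqref{eq:sum} is at least
\[
c_a(s_0)+\sum_{j\in T'\setminus\{a\}}c_j(\sigma)\ge\sum_{j\in T'}c_j(s)-(s_0-s).
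\]
The right side of \eqref{eq:sum} is thus at least $f_3+(s_0-s)$, and (H3) holds again.

\subsubsection{Existence of a feasible pair}
By \eqref{eq:choice}, either (H4) holds at $(s,x)$ or $s\ge R/2$. In both cases Lemma~\ref{lem:relax} provides a feasible pair. Theorem~\ref{thm:main} is proved.

\section{Discussion}
\label{sec:disc}

A file $W_i$, $i\ge1$, of size at most $s$ contributes nothing to (H1)--(H4). Any number of such files can be added to the library at no cost in memory or rate. This is one reason why layering is suboptimal. Take $\mathbf F=(3,3,1)$ and $M_0=M_1=1$. The pair $(s,x)=(1,2)$ is feasible at $R=4$. Suppose instead that we run separate schemes on a layer of three files of size $1$ and a layer of two files of size $2$. By Corollary~\ref{cor:explicit}, the rate plus the average cache size is at least $2$ in the first layer and at least $10/3$ in the second. The total rate is then at least $13/3$.

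Comparing Theorems~\ref{thm:main} and~\ref{thm:np} shows where the cost of privacy arises. The amount $x$ of the largest file that is sent in the clear cannot depend on the other request. The rest of that file must be cached or masked by cached data, which leads to (H2). When both users request the file, they need enough masks in common, which leads to (H4). Both conditions push $x$ upward. However, clear symbols of $W_0$ help a user who wants another file only if its cache ties that file to $W_0$. A large $x$ is therefore paid for in (H1) and (H3).

Our characterization is limited to two users and to the privacy condition \eqref{eq:priv}. The two-file schemes of~\cite{ER} remain private when a user is given the whole library. We do not claim this stronger property for our schemes, which rely on the library being random and unknown to the users.

\appendices

\section{Proof of Theorem~\ref{thm:red}}
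\label{app:red}

Let the field be $\mathbb F_q$. View $W_i$ as a uniform $F_i\times\ell$ matrix, where $\ell=\lfloor L/\log_2q\rfloor$, and view the elements of $\cV$ as row vectors. Let $A_k$ and $B_{\od}$ be matrices whose rows are bases of $\cZ_k$ and $\cX_{\od}$. Let the rows of $\Pi_i$ be the coordinate basis of $\cW_i$.

\textbf{Cache placement.} Let $\Theta$ consist of independent, uniformly chosen invertible matrices $T_i$ of order $F_i$ for $i\in[N]$, $U_k$ of order $M_k$ for $k\in[K]$, and $U$ of order $R$. Let $W'$ be obtained by stacking the matrices $T_i^{-1}W_i$. User $k$ stores $Y_k=U_k^{-1}A_kW'$.

\textbf{Delivery.} Fix $\od$ and $k$, and let $i=d_k$. By \eqref{eq:bal}, there are unique matrices $G$ and $G'$ with $\Pi_i=GA_k+G'B_{\od}$. Define the header
\[
J_k=(T_iGU_k,\ T_iG'U),
\]
encoded as a binary string whose length does not depend on $\od$ or $L$. Let $S_k$ be a uniform string of that length. The server sends $Y=U^{-1}B_{\od}W'$, together with $J_k\oplus S_k$ for every $k$.

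\textbf{Decodability.} User $k$ recovers $J_k$ and computes $T_iGU_kY_k+T_iG'UY=T_i\Pi_iW'=W_i$.

\textbf{Privacy.} For a row vector $v$, we have $vG=0$ if and only if $v\Pi_i\in\cX_{\od}$, and $vG'=0$ if and only if $v\Pi_i\in\cZ_k$. So the left kernels of $G$ and $G'$ have dimensions $x_i$ and $\dim(\cZ_k\cap\cW_i)$, and they meet only in $0$. The set of all matrix pairs of the given shapes with these three properties depends only on $(k,i)$.

This set is a single orbit under $(G,G')\mapsto(T_iGU_k,T_iG'U)$. Indeed, $T_i$ can carry any such pair of kernels to any other, and two matrices of the same shape with the same left kernel differ by an invertible right factor. Hence $J_k$ is uniform on a set that depends only on $(k,d_k)$.

Given $\Theta$, the matrix $W'$ is uniform. The rows of $A_k$ and $B_{\od}$ are jointly independent, so $(Y_k,Y)$ is uniform and independent of $\Theta$, and thus of $J_k$. The key $S_k$ is independent of $(Y_k,Y,J_k)$. The encrypted headers of the other users are uniform and independent of $(Y_k,Y,J_k,S_k)$. The law of everything that user $k$ sees therefore depends only on $d_k$, which is \eqref{eq:priv}.

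\textbf{Removing $\Theta$.} Identify the alphabet of $\Theta$, whose size does not depend on $L$, with a cyclic group. Let each file contain one further independent uniform element $\Omega_i$ of this group. This changes the file sizes by $O(1)$ bits. Set $\Theta=\sum_i\Omega_i$, which is now a function of the library, and include $\Omega_{d_k}$ in the header of user $k$. Since $N\ge2$, the variable $\Theta$ is uniform and independent of $\Omega_{d_k}$, and this pair is independent of the keys and the rest of the files. So user $k$ sees only one additional independent uniform variable, and the privacy argument is unchanged.

\section{Proof of Lemma~\ref{lem:normal}}
\label{app:normal}

Suppose that $R\le F_0+F_1$ and that a feasible pair exists. If $s>F_1$, then lowering $s$ to $F_1$ preserves \eqref{eq:dom}, lowers $t_0$ and keeps $c_i=0$ for $i\ge1$. So the feasible pairs with $s\le F_1$ form a nonempty compact set. Choose one with $s$ as large as possible and, subject to that, with $x$ as large as possible. For $i\ge1$, put $g_i=2(F_i-R+x)-(F_i-s)$. Since $F_i-R+x\le F_i-s$, we have $2p_i>c_i$ exactly when $g_i>0$. Also,
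\begin{equation}
f_1-f_2\ge g_1\ge g_i. \label{eq:g}
\end{equation}

\textbf{Condition (N2) for $i\ge1$.} Suppose that $x>s$ and $g_1>0$. Then $c_1\ge p_1>0$, so $s<F_1$. Replace $(s,x)$ by $(s+\epsilon,x-\epsilon)$ for a small $\epsilon>0$. Condition \eqref{eq:dom} persists, and so does (H2), which was strict by \eqref{eq:g}. The quantity $t_0$ rises by $\epsilon$, both $p_1$ and $c_1$ fall by $\epsilon$, and no $p_i$ or $c_i$ rises. As $2p_1>c_1$, none of $f_1$, $f_3$ and $f_4$ rises. This contradicts the choice of $s$. Hence $x=s$, or $2p_i\le c_i$ for all $i\ge1$.

\textbf{The inequality $f_2\le f_1$.} Suppose that $f_2>f_1$. Then $x<R-s$, since $f_2=t_0\le f_1$ at $x=R-s$. By \eqref{eq:g}, every $g_i$ is negative. A small increase of $x$ then leaves $f_3$ unchanged, lowers $f_2$ and $f_4$, and keeps $f_1<f_2$. This contradicts the choice of $x$.

\textbf{Condition (N1).} The inequality $f_2\le f_1$ reads $R-x-s\le\sum_{i\ge1}p_i$. If $F_1<R-x$, the right side vanishes, giving $R-x\le s\le F_1$, a contradiction. So $F_1\ge R-x$, that is, $F_0-F_1\le t_0+(x-s)$. Write
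\[
F_0-F_1=\Delta_1+\Delta_2,\qquad 0\le\Delta_1\le t_0,\qquad 0\le\Delta_2\le x-s.
\]
Store a part of $W_0$ of size $\Delta_1$ in both caches, and broadcast another part of size $\Delta_2$ for every demand. Both operations are private. The remaining problem has largest file size $F_1$, cache sizes $M_k-\Delta_1$ and rate $R-\Delta_2$. For this problem use the pair $(s,x-\Delta_2)$.

The numbers $p_i$ and $c_i$, $i\ge1$, do not change. Each of $t_0$, $f_1$ and $f_2$ falls by $\Delta_1$, and each of $f_3$ and $f_4$ falls by $2\Delta_1$. The new pair is therefore feasible and retains the two properties established above. Condition (N2) now holds for $i=0$ as well, because the two largest files are equal. Since $f_3\ge2f_1$, we can lower the cache sizes until (N3) holds.

\textbf{Integrality.} The vectors $(\mathbf F,\mathbf M,R,s,x)$ that satisfy \eqref{eq:order}, \eqref{eq:dom} and (N1)--(N3) form a finite union of rational polyhedral cones. Each such vector is a nonnegative combination of integer vectors from one of these cones. Remark~\ref{rem:share} completes the proof.

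\section{Proof of Corollary~\ref{cor:explicit}}
\label{app:cor}

All the listed inequalities hold when $R\ge F_0+F_1$, so assume $R\le F_0+F_1$.

\textbf{Two files.} Condition (H1) implies $m\ge F_0+F_1-2R+s+x$. Combining this in turn with $s,x\ge0$, with (H4) and with (H2) gives
\[
m+2R\ge F_0+F_1,\qquad 2m+M+3R\ge3F_0+2F_1,\qquad 2m+2R\ge2F_0+F_1+(R-F_0)^+.
\]
These three inequalities are equivalent to \eqref{eq:ER}. Conversely, assume them, and take $s=(R-F_0)^+\le F_1$ and $x=m-F_0-F_1+2R-s$. The first inequality gives $x\ge s$ if $s=0$, and $F_0\ge F_1$ gives it if $s=R-F_0$. The second gives (H4). The third gives (H2), $m\ge t_0$ and $2m\ge2t_0+c_1$. Together with the choice of $x$, these imply (H1) and (H3). Lemma~\ref{lem:relax} applies.

\textbf{Equal files.} A feasible pair satisfies
\begin{gather}
s+(N-1)x\le m-N(1-R),\qquad x\ge s,\qquad x\ge1-m, \label{eq:L1}\\
s\ge0,\quad s\ge R-1,\quad (N-3)s\ge N+1-2R-m-M,\quad x+(N-1)s\ge N+1-R-m-M. \label{eq:L2}
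\end{gather}
Conversely, a solution of this system satisfies (H1)--(H4) if $s\le1$, and it satisfies (H1) with $s\ge R/2$ if $s>1$. By Lemma~\ref{lem:relax} and Theorem~\ref{thm:main}, the system is solvable exactly when $R$ is achievable.

We may increase $x$ until the first inequality in \eqref{eq:L1} is tight. The other two then become
\[
s\le s'\triangleq m/N+R-1,\qquad s\le s''\triangleq N(m+R)-2N+1.
\]
For $N\ge3$, with $x$ tied to $s$ in this way, each inequality in \eqref{eq:L2} is preserved when $s$ increases. So the system is solvable if and only if \eqref{eq:L2} holds both at $(s',s')$ and at $(s'',1-m)$. At the first point, the four inequalities are (E1), $m\ge0$, (E2) and (E3). At the second, they are (E4)--(E7).

\section{Proof of Theorem~\ref{thm:np}}
\label{app:np}

\textbf{Achievability.} Let $x=s$. Lower the cache sizes so that $M_k\ge f_1$ and $M_0+M_1=f_3$. By the cone argument of Appendix~\ref{app:normal}, we may assume that all parameters are integers. Use the caches of Subsection~\ref{sec:ach}, with $\delta=0$. In this case the proofs of \eqref{eq:room} and \eqref{eq:d1}--\eqref{eq:d3} use neither (N1) nor $f_2$ nor $f_4$. For distinct demands, send $\cX^0$, whose construction needs only these four facts. For the demand $(i,i)$, send $b_i+u_i\le R$ generic vectors of $\cW_i$, which serve both users by \eqref{eq:d1}. The demand vector is sent as well.

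\textbf{Converse.} Follow Subsection~\ref{sec:conv} with $\xi$ replaced by $0$. The proof of \eqref{eq:joint} does not use privacy. Inequality \eqref{eq:usepriv} now holds without privacy, and hence so does \eqref{eq:single}. Take $s=x=\sigma$. Then \eqref{eq:level} is immediate, and the proofs of (H1) and (H3) apply unchanged. If $\sigma>R/2$, replace it by $R/2$, where (H1) persists and $f_3=2f_1$.

\textbf{The factor two.} Let $R$ be achievable without privacy. If $2R\ge F_0+F_1$, then $2R$ is achievable with privacy by Theorem~\ref{thm:main}. Otherwise $R\le F_0$, and (H1) gives $m\ge\sum_{i\in[N]}(F_i-R)^+$. This is exactly (H1) at rate $2R$ with $s=x=R$. So $2R$ is achievable with privacy, by Lemma~\ref{lem:relax} and Theorem~\ref{thm:main}.

For tightness, take files of size $1$ and $(M_0,M_1)=(0,N-1)$. Without privacy, $R=1$ is achievable with $s=0$, as already shown in~\cite{Cao}. With privacy, (H2) forces $x\ge1$ and (H1) forces $p_1=0$, so $R\ge1+x\ge2$.

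\end{document}
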